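# A direct proof of the uniform law of large numbers for random set-valued mappings in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the uniform strong law of large numbers of Balaji and Xu. The law concerns jointly measurable, integrably bounded, upper semicontinuous mappings with nonempty compact values in a separable Banach space, over a compact parameter set and a nonatomic probability space. It states that the excess of the sample average over the expectation of the mapping, enlarged by a fixed radius $r>0$, tends to zero uniformly and almost surely. We sort the sample into countably many types and turn each sample average into the integral of a selection, with an error controlled by the frequencies of the types. The only law of large numbers used is the scalar one. As an application, we recover the consistency of sample average Clarke stationary points on compact convex sets, when the generalized gradients satisfy the same hypotheses.

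*Keywords:* Sample average approximation; Law of large numbers; Aumann integral; Stationary point

## 1. Introduction

Let $\mathcal X$ be a compact subset of a separable Banach space $X$, and let $\xi$ be a random vector. Given an independent identically distributed (iid) sample $\xi^1,\xi^2,\dots$ of $\xi$, the stochastic program

$$\min_{x\in\mathcal X}\ \mathbb E[f(x,\xi)] \tag{1}$$

has the sample average approximation (SAA)

$$\min_{x\in\mathcal X}\ \hat f_N(x):=\frac1N\sum_{i=1}^N f(x,\xi^i). \tag{2}$$

If $f$ is nonsmooth, the stationarity conditions for (2) involve averages of sets, evaluated at points that depend on the sample. Passing to the limit calls for a strong law of large numbers (SLLN) for set-valued mappings that is uniform in $x$.

Shapiro and Xu [16] proved such a law in finite dimensions. Balaji and Xu [4, Theorem 1] extended it to separable Banach spaces, and theirs is the theorem we reprove. Terán [18] obtained Hausdorff convergence under a separable range condition, and Norkin and Wets [12] gave a graphical form of the law. Recently Le [10] treated weakly convergent measures by means of support functions, for convex-valued, jointly outer semicontinuous mappings in finite dimensions. Tian and Royset [19] showed that the enlargement radius in the uniform law cannot in general be taken to be zero.

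The proof in [4] bounds the local oscillation of the mapping, passes to a finite cover of $\mathcal X$, and applies the SLLN for random compact sets at the centers of the cover. Most of the work lies in that last result. Its classical proof [2,3,13] embeds the convex compact sets in a Banach space, applies the vector-valued SLLN there, and removes convexity by a separate convexification argument. The limit is then identified using the convexity of the closure of the Aumann integral.

The proof given here uses none of these steps, and it is about as long as the reduction to them in [4]. We cut the space containing the graph of the mapping into small cells, and call the list of cells met by the graph its *type*. There are only countably many types. The sample points of each type divide the event of that type equally among themselves, and on its own share each sample point is imitated by a measurable selection. The error depends only on the cell size and the frequencies of the types, so uniformity in $x$ needs no further argument.

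The individual devices are classical. Discretization underlies Mourier's SLLN [11] and Debreu's integral [7]. Splitting nonatomic events is the usual route to convexity of set-valued integrals [9]. Lemma 1 below is Scheffé's argument [15], and the emphasis on graphs follows [12]. Our contribution is to combine these devices in the single estimate (6).

Section 2 fixes notation, Section 3 contains the proof, and Section 4 applies the result to (2) when $\mathcal X$ is convex.

## 2. Preliminaries

Let $Y$ be a separable Banach space. The theorem of [4] has $Y=X$, while Section 4 needs $Y=X^*$. For nonempty $\mathcal C,\mathcal D\subset Y$, write

$$d(y,\mathcal D):=\inf_{z\in\mathcal D}\|y-z\|,\qquad \mathbb D(\mathcal C,\mathcal D):=\sup_{y\in\mathcal C}d(y,\mathcal D),\qquad \|\mathcal C\|:=\sup_{y\in\mathcal C}\|y\|.$$

The random vector $\xi$ is defined on a nonatomic probability space $(\Omega,\mathcal F,P)$ and has support $\Xi\subset\mathbb R^k$. Without loss of generality, probability spaces are complete. Let $\Sigma$ be the Borel $\sigma$-field of $\Xi$, completed for the law of $\xi$. The letter $s$ denotes a deterministic point of $\Xi$.

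A mapping $\mathcal A:\mathcal X\times\Xi\to2^Y$ is a *random set-valued mapping* if

$$\{(s,x,y):\ y\in\mathcal A(x,s)\}\in\Sigma\otimes\operatorname{Borel}(\mathcal X\times Y).$$

Every jointly measurable closed-valued mapping has this property, since $d(y,\mathcal A(x,s))$ is then measurable in $(x,s)$ and continuous in $y$. Joint measurability is implicit in [4], where suprema over $x$ are integrated.

With $B_r(x)$ the closed ball of center $x$ and radius $r$, put

$$\mathcal A^r(x,s):=\bigcup_{x'\in B_r(x)\cap\mathcal X}\mathcal A(x',s),\qquad \mathcal S_N(x):=\frac1N\sum_{i=1}^N\mathcal A(x,\xi^i),$$

where the sum is a Minkowski sum. The expectation of a set-valued mapping on $\Omega$ is its Aumann integral, the set of Bochner integrals of its integrable selections.

The mapping $\mathcal A(\cdot,s)$ is *upper semicontinuous* if $\{x\in\mathcal X:\mathcal A(x,s)\subset U\}$ is open in $\mathcal X$ for every open $U\subset Y$. If its values are also compact, then its range $\bigcup_{x\in\mathcal X}\mathcal A(x,s)$ is compact [1, Lemma 17.8].

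We use two standard facts from measure theory.

**Measurable selection** [5, Theorems III.22 and III.23]. Let $(S,\mathcal G,\mu)$ be a complete probability space, $Z$ a Polish space, and $\Gamma\in\mathcal G\otimes\operatorname{Borel}(Z)$. Then the projection of $\Gamma$ on $S$ belongs to $\mathcal G$, and on this projection there is a measurable map $z$ with $(s,z(s))\in\Gamma$.

**Splitting** [17]. In a nonatomic probability space, every event can be partitioned into any given finite number of events of equal probability.

## 3. The uniform SLLN

We first record a consequence of the scalar SLLN.

**Lemma 1.** *Let $t_1,t_2,\dots$ be iid with values in a countable set $T$. Put $p_t:=\operatorname{Prob}(t_1=t)$ and $n_t:=\#\{i\le N:t_i=t\}$. If $M_t\ge0$ and $\sum_tM_tp_t<\infty$, then almost surely*

$$\Delta_N:=\sum_{t\in T}M_t\Big|\frac{n_t}N-p_t\Big|\to0\quad\text{as }N\to\infty. \tag{3}$$

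**Proof.** Since $|u|=u+2(-u)^+$,

$$\Delta_N=\Big(\frac1N\sum_{i=1}^NM_{t_i}-\mathbb E[M_{t_1}]\Big)+2\sum_{t\in T}M_t\Big(p_t-\frac{n_t}N\Big)^+.$$

By the scalar SLLN, almost surely the first bracket and every term of the last series tend to zero. These terms are bounded by $M_tp_t$, so dominated convergence applies. □

**Theorem 1** (Balaji and Xu). *Let $\mathcal X\subset X$ be compact and let $P$ be nonatomic. Let $\mathcal A:\mathcal X\times\Xi\to2^Y$ be a random set-valued mapping with nonempty compact values. Suppose that there is a function $\phi$ with $\mathbb E[\phi(\xi)]<\infty$ such that, almost surely,*

(a) *$\|\mathcal A(x,\xi)\|\le\phi(\xi)$ for all $x\in\mathcal X$;*

(b) *$\mathcal A(\cdot,\xi)$ is upper semicontinuous on $\mathcal X$.*

*Then, for every $r>0$, almost surely*

$$\sup_{x\in\mathcal X}\mathbb D\big(\mathcal S_N(x),\mathbb E[\mathcal A^r(x,\xi)]\big)\to0\quad\text{as }N\to\infty. \tag{4}$$

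**Proof.** Fix $0<\epsilon\le r$.

*Step 1: Types.* Give $\mathcal X\times Y$ the maximum metric and cover it by open balls $U_1,U_2,\dots$ of radius $\epsilon/2$. The cells $Q_j:=U_j\setminus\bigcup_{l<j}U_l$ partition $\mathcal X\times Y$. Let $G(s)$ be the graph of $\mathcal A(\cdot,s)$, and define the type of $s$ by

$$\tau(s):=\{j:\ G(s)\cap Q_j\ne\emptyset\}.$$

By measurable selection, the set $\{s:j\in\tau(s)\}$ belongs to $\Sigma$, and on it we can choose a point of $G(s)\cap Q_j$ measurably. Let $a_j(s)$ be the $Y$-component of this point. Since $Q_j$ has diameter at most $\epsilon\le r$,

$$(x,y)\in Q_j,\ \ j\in\tau(s)\quad\Longrightarrow\quad a_j(s)\in\mathcal A^r(x,s),\ \ \|a_j(s)-y\|\le\epsilon. \tag{5}$$

By (b), almost surely $G(\xi)$ lies in a compact set. It is then covered by some $U_1,\dots,U_m$ and meets no $Q_j$ with $j>m$. Thus $\tau(\xi)$ belongs almost surely to the countable collection $T$ of finite types. For $t\in T$, put

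$$\Omega_t:=\{\omega:\tau(\xi(\omega))=t\},\qquad p_t:=P(\Omega_t),\qquad M_t:=\sup\{\|y\|:(x,y)\in Q_j,\ j\in t\}.$$

Each cell listed in $\tau(\xi)$ contains a point of $G(\xi)$, so (a) gives $M_{\tau(\xi)}\le\phi(\xi)+\epsilon$ almost surely. Hence Lemma 1 applies to $t_i:=\tau(\xi^i)$. Fix a realization of the sample for which all $t_i\in T$ and $\Delta_N\to0$. From now on, $\omega$ is only a variable of integration.

*Step 2: From a sample average to a selection.* Take any $N$, any $x\in\mathcal X$, and any $y_i\in\mathcal A(x,\xi^i)$ for $i\le N$. Let $Q_{j(i)}$ be the cell containing $(x,y_i)$. Then $j(i)\in t_i$ and $\|y_i\|\le M_{t_i}$.

For each $t$ with $n_t>0$, split $\Omega_t$ into $n_t$ events of probability $p_t/n_t$, and assign one of them, $C_i$, to each $i\le N$ with $t_i=t$. Up to a null set, the remainder $C_0:=\Omega\setminus\bigcup_{i=1}^NC_i$ is the union of the $\Omega_t$ with $n_t=0$.

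Define $a(\omega):=a_{j(i)}(\xi(\omega))$ on $C_i$ for $1\le i\le N$. On $C_0$, let $a$ be any measurable selection of $\mathcal A(x,\xi)$. By (5) and (a), $a$ is an integrable selection of $\mathcal A^r(x,\xi)$. Moreover,

$$\mathbb E[a]-\frac1N\sum_{i=1}^Ny_i=\sum_{i=1}^N\int_{C_i}(a-y_i)\,dP+\sum_{i=1}^N\Big(P(C_i)-\frac1N\Big)y_i+\int_{C_0}a\,dP.$$

The first term on the right has norm at most $\epsilon$, by (5). The other two together have norm at most

$$\sum_{t:\,n_t>0}n_t\Big|\frac{p_t}{n_t}-\frac1N\Big|M_t+\sum_{t:\,n_t=0}p_tM_t=\Delta_N.$$

Since $\Delta_N$ depends neither on $x$ nor on the $y_i$,

$$\sup_{x\in\mathcal X}\mathbb D\big(\mathcal S_N(x),\mathbb E[\mathcal A^r(x,\xi)]\big)\le\epsilon+\Delta_N. \tag{6}$$

The upper limit of the left side is therefore at most $\epsilon$ almost surely. Taking $\epsilon=r,r/2,r/3,\dots$ proves (4). □

**Remark 1.** Condition (b) was used only to place the range of $\mathcal A(\cdot,\xi)$ in a compact set, so it can be replaced by that requirement. If $Y$ is finite dimensional, the requirement follows from (a), and (4) holds without any semicontinuity.

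The theorem is now proved. For the application we note a sequential consequence, which also allows the union to be moved outside the expectation, as in [16].

**Corollary 1.** *Under the conditions of Theorem 1, the following hold with probability one.*

(i) *Whenever $N_m\to\infty$ and $x_m\to x^*$ in $\mathcal X$, we have $\mathbb D\big(\mathcal S_{N_m}(x_m),\mathbb E[\mathcal A(x^*,\xi)]\big)\to0$.*

(ii) *For every $r>0$, $\ \sup_{x\in\mathcal X}\mathbb D\big(\mathcal S_N(x),\bigcup_{x'\in B_r(x)\cap\mathcal X}\mathbb E[\mathcal A(x',\xi)]\big)\to0$.*

**Proof.** Fix a realization for which (4) holds for all rational $r>0$. Given $x^*$, put

$$\delta_r(s):=\mathbb D\big(\mathcal A^{2r}(x^*,s),\mathcal A(x^*,s)\big).$$

This function is measurable, since each set $\{\delta_r>c\}$ is the projection of a product measurable set. By (a), (b) and dominated convergence, $\mathbb E[\delta_r(\xi)]\to0$ as $r\downarrow0$.

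Choosing nearest points measurably shows that every selection of $\mathcal A^{2r}(x^*,\xi)$ is within $\delta_r(\xi)$ of a selection of $\mathcal A(x^*,\xi)$. Also, $\mathcal A^r(x_m,\xi)\subset\mathcal A^{2r}(x^*,\xi)$ once $\|x_m-x^*\|\le r$. By (4), the upper limit of the excess in (i) is thus at most $\mathbb E[\delta_r(\xi)]$ for every rational $r>0$. This proves (i).

If (ii) failed, its excess would stay above a positive constant along some $N_m\to\infty$ and $x_m\in\mathcal X$. By compactness we may assume $x_m\to x^*$. Then $x^*\in B_r(x_m)$ for large $m$, which contradicts (i). □

## 4. Stationary points

Let $f(\cdot,s)$ be locally Lipschitz on $X$ for every $s$, and let $\partial_xf$ denote its Clarke generalized gradient [6]. For convex $\mathcal X$, the normal cone at $x\in\mathcal X$ is

$$\mathcal N_{\mathcal X}(x)=\{\eta\in X^*:\langle\eta,z-x\rangle\le0\text{ for all }z\in\mathcal X\}.$$

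The next result is the convex case of [4, Theorem 3], with the measurability and integrable boundedness of $\partial_xf$ stated as hypotheses.

**Theorem 2.** *Let $X^*$ be separable and let $\mathcal X$ be compact and convex. Suppose that $\mathcal A:=\partial_xf$ satisfies the conditions of Theorem 1 with $Y=X^*$. Then, with probability one, every accumulation point $x^*$ of every sequence $x_N\in\mathcal X$ with $0\in\partial\hat f_N(x_N)+\mathcal N_{\mathcal X}(x_N)$ is a weak stationary point of (1), that is,*

$$0\in\mathbb E[\partial_xf(x^*,\xi)]+\mathcal N_{\mathcal X}(x^*).$$

**Proof.** Fix a realization for which Corollary 1 holds. The sum rule $\partial\hat f_N(x)\subset\mathcal S_N(x)$ [6, Proposition 2.3.3] gives $g_N\in\mathcal S_N(x_N)$ with $\langle g_N,z-x_N\rangle\ge0$ for all $z\in\mathcal X$. Put $K:=\mathbb E[\partial_xf(x^*,\xi)]$. Along a subsequence with $x_N\to x^*$, Corollary 1(i) gives $d(g_N,K)\to0$.

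The integrable selections of an integrably bounded mapping with convex compact values form a weakly compact subset of $L^1(P;Y)$ [8]. Hence $K$ is weakly compact, and a further subsequence of $g_N$ converges weakly to some $g\in K$. This subsequence is bounded and $x_N\to x^*$ in norm, so $\langle g,z-x^*\rangle\ge0$ for all $z\in\mathcal X$. Thus $-g\in\mathcal N_{\mathcal X}(x^*)$. □

**Remark 2.** Theorem 3 of [4] is stated without convexity, but for Clarke normal cones some restriction on $\mathcal X$ is necessary. Take Rockafellar's set [14]

$$\mathcal X=\{(u,v,w)\in[-1,1]^3:\ w=\pm uv\},$$

and let $f(u,v,w)=v$. At $(u,0,0)$ with $0<u<1$, the Clarke normal cone contains the normal lines of both surfaces, hence the whole $(v,w)$-plane. At the origin it is only the $w$-axis. So the points $(1/N,0,0)$, $N\ge2$, are stationary and their limit is not. This issue does not affect Theorem 1, which requires no convexity.
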